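# Nested Slingshots for Learning in Noisy Monotone Games of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast the strategies actually played can approach equilibrium in a smooth monotone game with compact strategy spaces and zero-mean, bounded-variance gradient noise. The best anytime rate in the literature is $t^{-1/4}$. We show that in every fixed dimension the optimal exponent is $1/2$. Our algorithm, *Nested Slingshot Search* (NSS), stacks payoff perturbations of increasing strength and moves their anchors by cutting planes. It is uncoupled: the players share a clock and bounds on the problem parameters, but exchange no messages. With a common random seed, its root-mean-square gap is $t^{-1/2+o(1)}$ at every round $t$. Without a seed, this holds outside a fixed set of rounds of density zero, and the expected dynamic regret is $T^{1/2+o(1)}$. We also prove that, in mean square, no algorithm can replace the factor $t^{o(1)}$ by a polynomial in the dimension and $\ln t$. When only noisy payoffs are observed, a variant of NSS attains $t^{-1/4+o(1)}$ in fixed dimension with a common seed, and this exponent is also optimal in mean square.

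## 1 Introduction

In a monotone game with noisy gradient feedback, averaged strategies approach equilibrium at the statistical rate $T^{-1/2}$, as measured by the weak gap (Juditsky et al., 2011). A learner, however, is paid for the strategy she plays. This motivates *last-iterate convergence*, which asks that the played profile itself be close to equilibrium.

Payoff perturbation is the main tool for this purpose under noise. Abe et al. (2024) introduced Adaptively Perturbed Mirror Descent (APMD), which pulls each player toward a periodically updated *slingshot* strategy. They proved the rate $\tilde{\mathcal O}(T^{-1/10})$. The exponent was raised to $1/7$ by Abe et al. (2025). The best anytime result we know is $\mathcal O(t^{-1/4})$, due to Kim and Alacaoglu (2026). These bounds hold in any dimension, and they leave open whether played strategies can match the exponent $1/2$ in a given finite-dimensional game.

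The difficulty is that measurements must be paid for. Estimating a gradient to accuracy $\delta$ takes about $\delta^{-2}$ rounds. If those rounds are played at a profile with gap $r$, they add $r^2/\delta^2$ to the cumulative squared gap. Cutting-plane methods need few measurements, but they take precise ones at bad profiles, and they need every player's feedback.

We remove both obstacles by letting the cutting planes move the slingshot instead of the strategy. One player proposes a slingshot, the perturbed game is solved recursively, and she reads a cut from her own displacement. Each level of the recursion spans only a limited range of perturbation strengths. As a result, every measurement has an accuracy comparable to the gap at which it is taken.

Our contributions are as follows, with $N$ players and total dimension $d$.

First, given a common seed, the uncoupled algorithm NSS satisfies
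$$\mathbb E\big[\mathrm{GAP}(\pi^t)^2\big]\lesssim\frac1t\exp\Big(\mathcal O\big(\sqrt{N\ln t\cdot\ln(d\ln t)}\big)\Big)$$
for every $t\ge16$ (Theorem 4.1). The corresponding cumulative bound needs no seed.

Second, we prove a lower bound for all algorithms, including centralized ones (Theorem 5.1). With $d$ scalar players, the worst-case cumulative squared gap is $\Omega((\ln T/\ln\ln T)^{d-1})$ for fixed $d$. It is $\exp(\Omega(\sqrt{\ln T}))$ for a suitable $d=\Theta(\sqrt{\ln T})$. In the latter regime, NSS with pooled feedback matches it up to a factor $\sqrt{\ln\ln T}$ in the exponent.

Finally, we treat bandit feedback, which Abe et al. (2024) proposed as future work. With noisy payoffs and a common seed, the optimal root-mean-square exponent in fixed dimension is $1/4$ (Theorem 5.2 and Proposition 5.3).

These results concern what is achievable in principle. The constants are large, and we make no claim of practical efficiency. NSS also plays poor profiles in rare rounds, so its guarantee for a given round is in expectation.

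## 2 Preliminaries

**Monotone games.** Player $i\in[N]$ has a compact convex strategy space $\mathcal X_i\subset\mathbb R^{d_i}$ and a differentiable payoff $v_i$. Write $\mathcal X=\prod_i\mathcal X_i$, $d=\sum_id_i$ and $V=(\nabla_{\pi_i}v_i)_{i\in[N]}$. For all $\pi,\pi'\in\mathcal X$ we assume
$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad\|V(\pi)-V(\pi')\|\le L\|\pi-\pi'\|,\qquad\|V(\pi)\|\le\zeta,\qquad\|\pi-\pi'\|\le D.$$

**Nash equilibrium and gap function.** The gap function
$$\mathrm{GAP}(\pi)=\max_{u\in\mathcal X}\langle V(\pi),u-\pi\rangle$$
vanishes exactly at Nash equilibria. Let $N_{\mathcal X}$ be the normal cone and put $A=N_{\mathcal X}-V$, a monotone operator. The *tangent residual* is $r(\pi)=\min_{a\in A(\pi)}\|a\|$. It satisfies $r\le\zeta$ and, by Cauchy–Schwarz, $\mathrm{GAP}\le Dr$ (Cai et al., 2022).

**Problem setting.** In round $t\ge1$, player $i$ plays $\pi_i^t$ and observes $V_i(\pi^t)+\xi_i^t$. Conditionally on the past and on any random seed, we assume
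$$\mathbb E[\xi_i^t]=0,\qquad\mathbb E\|\xi_i^t\|^2\le C^2.$$
Put $U=\max\{LD,\zeta,\sqrt NC\}$. Each player knows her own strategy space, her index, the round number, and $N,d,D,U$. An algorithm is *uncoupled* if she uses nothing else beyond her own feedback and, where stated, a common seed.

**Normalization and other notations.** Dividing strategies by $D$ and gradients by $U$, we assume in Section 3 and in the analysis of NSS that
$$D=1,\qquad L\le1,\qquad\zeta\le1,\qquad C^2\le1/N.$$
We write $\Pi_{\mathcal X}$ for Euclidean projection and $B(x,R)$ for a closed ball. The profile $\pi^0\in\mathcal X$ is an arbitrary starting point. For $t\ge16$, let
$$\omega(t)=\sqrt{N\ln t\cdot\ln(d\ln t)}.$$

## 3 Nested Slingshot Search

NSS has three ingredients: a ladder of perturbation strengths, a cutting-plane update of the slingshots, and a schedule.

### 3.1 Slingshot Payoff Perturbation on a Ladder

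A *perturbation* is a map $q(x)=(\mu_i(x_i-\sigma_i))_{i\in[N]}$, with strengths $\mu_i>0$ and slingshots $\sigma_i\in\mathbb R^{d_i}$. It corresponds to subtracting $\frac{\mu_i}2\|x_i-\sigma_i\|^2$ from $v_i$. The perturbed game is strongly monotone, so it has a unique equilibrium $\pi^q$. Define
$$\mathrm{res}_q(x)=\min_{a\in A(x)}\|a+q(x)\|,\qquad p(q)=\|q(\pi^q)\|.$$
Thus $p(q)$ is the magnitude of the perturbation at the perturbed equilibrium.

Let $[z]_i$ be the map that sends $x$ to the vector with block $i$ equal to $x_i-z$ and all other blocks zero. For $\lambda>0$, the sum $q+\lambda[z]_i$ is again a perturbation, in which player $i$ has strength $\mu_i+\lambda$.

Fix integers $h,J\ge1$, and set $K=2^h$ and $\varepsilon=4K^{-J}$. The *ladder* is $\{\varepsilon,\varepsilon K,\dots,\varepsilon K^J=4\}$. A perturbation is *terminal* if all strengths equal $4$. It is *admissible* if it is terminal or has the following form:

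- $\bar\mu>\varepsilon$ is a ladder value, and $\nu=2^{-k}\bar\mu$ with $1\le k\le h$;
- the players in a nonempty set $S$ have strength $\nu$, and all others have strength $\bar\mu$.

The strengths determine $\nu,\bar\mu,k$ and $S$. If all strengths equal the same ladder value below $4$, then $S=[N]$ and $k=h$. The *rank* of $q$ is the number of pairs $(i,\mu)$ such that $\mu$ is a ladder value larger than $\mu_i$. Terminal perturbations have rank zero.

### 3.2 Slingshot Strategy Update by Cutting Planes

The routine $\mathrm{Halve}(q,x,\delta)$ is designed to turn a profile with $\mathrm{res}_q(x)\le2\delta$ into one with residual at most $\delta$. It uses the parameters
$$\Lambda=8hN,\qquad n=\lceil3d\ln(6\Lambda K^2)\rceil,\qquad s_0=\lceil\log_2(11NK\Lambda)\rceil,$$
and a number of batches $M$.

The routine $\mathrm{Solve}(q,x,\gamma)$ performs $x\leftarrow\mathrm{Halve}(q,x,2^s\gamma)$ for $s=s_0-1,\dots,0$ and returns the result. It does not change the caller's copy of $x$.

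> **Algorithm 1:** $\mathrm{Halve}(q,x,\delta)$
>
> 1. If $q$ is terminal, play $x$ for $M$ batches of $\lceil1152/\delta^2\rceil$ rounds. Each player forms a robust mean $\widehat V_i$ of her feedback. Return $\Pi_{\mathcal X}(\sigma+\widehat V/4)$.
> 2. Otherwise set $\gamma=\delta/\Lambda$, $R=3\delta/\nu$ and $q^0=q$.
> 3. For $\ell=0,\dots,k-1$:
>    - Set $\nu_\ell=2^\ell\nu$, $\lambda=\bar\mu-\nu_\ell$, $\kappa=\nu_\ell/(2\lambda)$ and $\rho=\gamma/\nu_\ell$.
>    - For each $i\in S$ in turn:
>      - Set $\mathcal Q_1=B(x_i,2R)$.
>      - For $s=1,\dots,n$, let $z_s$ be the centroid of $\mathcal Q_s$, and let $y_s$ be block $i$ of $\mathrm{Solve}(q^\ell+\lambda[z_s]_i,x,\gamma)$. Set $g_s=z_s-y_s$ and $\mathcal Q_{s+1}=\{u\in\mathcal Q_s:\langle g_s,z_s-u\rangle\ge0\}$.
>      - Let $c_i^\ell$ be the point nearest to $x_i$ in the set $\mathcal C$ of (1), or $x_i$ if $\mathcal C$ is empty.
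>    - Set $q^{\ell+1}=q^\ell+\nu_\ell\sum_{i\in S}[c_i^\ell]_i$.
> 4. Return $\mathrm{Solve}(q^k,x,\gamma)$.

The compact convex set used in line 3 is
$$\mathcal C=\big\{u\in B(x_i,R):\ \langle g_s,y_s-u\rangle\ge\kappa(\|y_s-u\|^2-\rho^2)\ \text{ for all }s\le n\big\}.\tag{1}$$
The robust mean in line 1 is the batch mean at which one can center the smallest ball containing more than half of the batch means.

The update in line 1 is an APMD step with strength $4$ and learning rate $1/4$. In line 3, each player in $S$ locates her block of $\pi^{q^\ell}$, and then all of them double their strengths. This doubling is the recursive regularization of Allen-Zhu (2018) and Chen and Luo (2024).

The strengths, the accuracies and the duration of every call do not depend on the feedback. All players therefore follow the same control flow by counting rounds. Player $i$ computes only her own slingshots and her own block of each profile, so the algorithm is uncoupled.

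### 3.3 Schedule

The procedure $\mathrm{Explore}(T)$ starts from $x=\pi^0$ and $q=\varepsilon(\cdot-\pi^0)$. It performs $x\leftarrow\mathrm{Halve}(q,x,2^s\varepsilon)$ for $s=hJ-1,\dots,0$ and outputs $x$. Appendix A.3 chooses $h,J,M$ so that this takes at most $T$ rounds.

NSS plays $\pi^0$ in rounds $t<32$. For $k\ge5$, epoch $k$ consists of the rounds $2^k\le t<2^{k+1}$. Put $T_k=2^{k-1}$ and fix an *offset* $o_k\in\{0,\dots,T_k-1\}$. The players start $\mathrm{Explore}(T_k)$ in round $2^k+o_k$, and we call its output $\hat\pi^k$. In all other rounds of the epoch they play $\hat\pi^{k-1}$, where $\hat\pi^4=\pi^0$. The common seed is used only to draw the offsets.

## 4 Last-Iterate Convergence Rates

### 4.1 Noisy Feedback Setting

**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds for every game and noise as in Section 2.*

*(a) If the common offsets are independent and uniform, then for every $t\ge16$,*
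$$\mathbb E\big[\mathrm{GAP}(\pi^t)^2\big]\le D^2\,\mathbb E\big[r(\pi^t)^2\big]\le\frac{D^2U^2e^{c\,\omega(t)}}t.$$

*(b) If all offsets are zero, so that no seed is used, then for every $T\ge16$,*
$$\sum_{t=1}^T\mathbb E\big[\mathrm{GAP}(\pi^t)^2\big]\le D^2U^2e^{c\,\omega(T)}.$$
*In this case the bound in (a) still holds for all $t$ outside a set of density zero that depends only on $N$ and $d$.*

For fixed $N$ and $d$ we have $e^{c\omega(t)}=t^{o(1)}$, so the rate is $t^{-1/2+o(1)}$. The same is true whenever $N\ln(d\ln t)=o(\ln t)$. For two players, this allows any dimension $d=t^{o(1)}$.

**Corollary 4.2.** *Without a seed, the expected dynamic regret of each player under NSS satisfies*
$$\mathbb E\sum_{t=1}^T\Big(\max_{u\in\mathcal X_i}v_i(u,\pi_{-i}^t)-v_i(\pi^t)\Big)\le DU\sqrt T\,e^{c\,\omega(T)/2}\qquad(T\ge16).$$
*If the players may pool their feedback, then this bound and Theorem 4.1 hold with $N$ replaced by $1$ in $\omega$.*

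*Proof.* Monotonicity makes $v_i$ concave in $\pi_i$, so each summand is at most $\mathrm{GAP}(\pi^t)$. Now apply Cauchy–Schwarz and Theorem 4.1(b). The proof of Theorem 4.1 never uses that the blocks of $V$ are gradients. With pooled feedback we may therefore treat $\mathcal X$ as a single block, whose noise variance is at most $NC^2\le U^2$. ∎

### 4.2 Proof Sketch of Theorem 4.1

The argument has three steps. Complete proofs are in Appendix A.

**(1) A player can locate her block of the perturbed equilibrium.** Strong monotonicity puts $\pi_i^{q^\ell}$ in the set $\mathcal C$. This set is small, whatever the responses $y_s$ are.

**Lemma 4.3.** *In line 3 of Algorithm 1, the set $\mathcal C$ has diameter at most $3\rho$.*

**(2) Perturbation magnitudes add along the recursion.** Call a terminal call *accurate* if $\|\widehat V-V(x)\|\le\delta/4$. The *children* of a nonterminal call are the calls to Halve made by its own calls to Solve.

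**Lemma 4.4.** *Let $q$ be admissible and $\mathrm{res}_q(x)\le2\delta$. Suppose that all terminal calls within $\mathrm{Halve}(q,x,\delta)$ are accurate. Then its output $\hat x$ satisfies $\mathrm{res}_q(\hat x)\le\delta$. Moreover, each child $\mathrm{Halve}(q',x',\delta')$ has $q'$ admissible and of smaller rank, and*
$$\mathrm{res}_{q'}(x')\le2\delta',\qquad\delta'\ge\delta/\Lambda,\qquad p(q')\le p(q)+22NK^2\delta.$$

The factor $K^2$ enters additively. Only $\Lambda$, which is logarithmic in $K$, compounds with the depth.

**(3) Balancing depth against the ladder ratio.** The depth is at most $NJ$, which is of order $N\ln T/\ln K$. Each level multiplies the cost by $(d\ln T)^{\mathcal O(1)}$, whereas $K^{\mathcal O(1)}$ is paid once. Taking $\ln K$ of order $\omega(T)$ balances the two.

**Lemma 4.5.** *There is an absolute constant $c_0$ with the following property. For $T\ge16$, $\mathrm{Explore}(T)$ lasts a deterministic number of rounds, at most $T$. There are numbers $\beta_s$, depending only on $T,N,d$, with $\sum_s\beta_s^2\le e^{c_0\omega(T)}$. Conditionally on the seed and the preceding history, with probability at least $1-T^{-2}$:*

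- *for every $s$, the profile played at step $s$ has tangent residual at most $\beta_s$;*
- *the output $\hat\pi$ satisfies $r(\hat\pi)^2\le e^{c_0\omega(T)}/T$.*

A random offset spreads $\sum_s\beta_s^2$ evenly over the epoch, which gives part (a). Summing over epochs gives part (b).

## 5 Beyond the Upper Bound

### 5.1 A Polylogarithmic Overhead Is Impossible

One might hope to improve Theorem 4.1 to $\mathrm{poly}(d,\ln t)/t$. The next theorem rules this out. Let $\mathcal G_d$ be the class of monotone games with $d$ players, $\mathcal X_i=[-1,1]$, $L\le2$, $\zeta\le2\sqrt d$, and independent standard Gaussian gradient noise. For this class we may take $D^2U^2=64d^2$.

**Theorem 5.1.** *Let $d\ge2$ and $m\ge200$ be integers, and let $T\ge m^{36md^2}$. For every algorithm, possibly randomized and with access to all feedback, some game in $\mathcal G_d$ satisfies*
$$\sum_{t=1}^T\mathbb E\big[\mathrm{GAP}(\pi^t)^2\big]>\frac1{100}\Big(\frac m2\Big)^{d-1}.$$

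For fixed $d$, choosing $m=\lfloor\ln T/(36d^2\ln\ln T)\rfloor$ gives the lower bound $\Omega((\ln T/\ln\ln T)^{d-1})$. Hence no bound $\mathbb E[\mathrm{GAP}(\pi^t)^2]\le C_d(\ln t)^a/t$ can hold on all the classes $\mathcal G_d$ with $a$ independent of $d$, however large $C_d$ is.

Choosing $m=200$ and the largest permitted $d=\Theta(\sqrt{\ln T})$ gives $\exp(\Omega(\sqrt{\ln T}))$. In that dimension, Corollary 4.2 gives $\exp(\mathcal O(\sqrt{\ln T\ln\ln T}))$ with pooled feedback.

The hard game is a chain in which each player tracks a random function of her predecessors' strategies. As a player learns her target, she passes through $m$ well-separated positions. Each of them gives her successor a fresh problem. The proof is in Appendix B.

### 5.2 Bandit Feedback Setting

Now suppose that player $i$ observes only $v_i(\pi^t)+\xi_i^t$, where the scalar noise has conditional mean zero and conditional variance at most $C^2$. Assume that the players know $d_1,\dots,d_N$ and a number $\varrho>0$, and that each knows a ball of radius $\varrho$ inside her strategy space. The ball may be taken relative to the affine hull, so simplices are covered.

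**Theorem 5.2.** *Fix $N,d,L,D,\zeta,C,\varrho$. With a common seed, an uncoupled variant of NSS satisfies*
$$\mathbb E\big[\mathrm{GAP}(\pi^t)^2\big]\le t^{-1/2}\exp\Big(\mathcal O\big(\sqrt{\ln t\ln\ln t}\big)\Big)\qquad(t\ge16).$$
*Without a seed, it satisfies $\sum_{t\le T}\mathbb E[\mathrm{GAP}(\pi^t)^2]\le T^{1/2+o(1)}$.*

The exponents in Theorems 4.1 and 5.2 cannot be improved, by standard two-point arguments. The one for payoff feedback follows Shamir (2013).

**Proposition 5.3.** *Let $N=1$, $\mathcal X=[-1,1]$ and $L=1$, with $\zeta=2$ and standard Gaussian noise. With gradient feedback, for every algorithm and every $t$, some game has $\mathbb E[\mathrm{GAP}(\pi^t)]\ge1/(8\sqrt t)$. With payoff feedback, for every algorithm and every $T$, some game has $\sum_{t\le T}\mathbb E[\mathrm{GAP}(\pi^t)^2]\ge\sqrt T/200$.*

Both results are proved in Appendix C.

## 6 Related Literature

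Updating the anchor of a payoff perturbation goes back to Perolat et al. (2021), and Abe et al. (2024, 2025) obtained rates for it. Zheng et al. (2026) prove $T^{-1/4}$ for a known horizon and $t^{-1/5}$ anytime in constrained convex–concave problems. Kim and Alacaoglu (2026) prove $t^{-1/4}$ anytime, along with regret $\mathcal O(T^{3/4})$, and survey concurrent work. Their algorithm is much simpler than ours, needs no seed, and is dimension-free. Our bound is stronger once $N\ln(d\ln t)$ is below a small constant times $\ln t$.

If only a final output is evaluated, $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice for residual $\epsilon$ (Chen and Luo, 2024; Alacaoglu, 2026; Ji et al., 2026). These results do not bound the gap at the query points, which is the quantity studied here.

For matrix games with bandit feedback, Fiegel et al. (2025) establish the root-mean-square exponent $1/4$ for uncoupled learning. They also interleave exploration and exploitation through shared randomness, an idea our offsets follow. Hait et al. (2026) obtain exponent $1/2$ in such games when the opponent's actions are observed. For continuous monotone games with bandit feedback, Dong et al. (2025) report a $T^{-1/4}$ rate for a Bregman divergence, which scales like a squared distance.

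Several of our tools are classical. We use the center-of-gravity method (Levin, 1965; Newman, 1965) and the robust mean of Nemirovski and Yudin (1983). Cutting planes have been applied to monotone problems (Nemirovski et al., 2010) and to stochastic convex bandits (Agarwal et al., 2011). They have also been nested over blocks of variables to save memory (Blanchard et al., 2023). Our lower bound uses the log-determinant identity for information gain (Srinivas et al., 2010). What is new here is the nesting over perturbation strengths, which controls the gap of every measurement without communication, and the chain construction behind Theorem 5.1.

## 7 Conclusion

In fixed dimension and with a common seed, uncoupled play in smooth monotone games attains the optimal root-mean-square last-iterate exponents: $1/2$ with noisy gradients and $1/4$ with noisy payoffs. With noisy gradients, the remaining overhead cannot be polynomial in $d$ and $\ln t$. Three questions remain open in this work. Can the seed be removed from Theorem 4.1(a)? Is the factor $N$ in $\omega$ necessary for uncoupled play? For fixed $d$, is the optimal overhead $(\ln t)^{\Theta(d)}$?

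## Appendix A: Proofs for Section 4

Let $q$ be a perturbation with smallest strength $\nu$. Since $A$ is monotone and $-q(\pi^q)\in A(\pi^q)$, every $x\in\mathcal X$ and $a\in A(x)$ satisfy
$$\langle a+q(x),x-\pi^q\rangle\ge\nu\|x-\pi^q\|^2,\qquad\text{and so}\qquad\|x-\pi^q\|\le\mathrm{res}_q(x)/\nu.\tag{2}$$
For any perturbation $q'$, the triangle inequality gives
$$\mathrm{res}_{q'}(x)\le\mathrm{res}_q(x)+\|q'(x)-q(x)\|.\tag{3}$$
If $q$ is admissible, all its strengths are at most $K\nu$. Hence (2) implies
$$\|q(x)-q(\pi^q)\|\le K\,\mathrm{res}_q(x).\tag{4}$$

### A.1 Proof of Lemma 4.3

We use Grünbaum's (1960) theorem: a closed half-space whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume. In particular, every $\mathcal Q_s$ is a convex body.

Suppose that $u,u'\in\mathcal C$ and $\|u-u'\|>3\rho$. Let $w=(u+u')/2$. Averaging the inequalities in (1) gives, for every $s$,
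$$\langle g_s,y_s-w\rangle\ge\kappa\Big(\|y_s-w\|^2+\tfrac14\|u-u'\|^2-\rho^2\Big)\ge\kappa\rho^2>0.$$
Thus $g_s\ne0$. Since $z_s=y_s+g_s$ and $\kappa\ge1/(2K)$,
$$\langle g_s,z_s-w\rangle\ge\|g_s\|^2+\kappa\rho^2\ge2\sqrt\kappa\,\rho\|g_s\|\ge\rho\|g_s\|/\sqrt K.$$
So the ball $B(w,\rho/\sqrt K)$ survives every cut. It lies in $\mathcal Q_1$, because $w\in B(x_i,R)$ and $\rho\le R$. Comparing volumes,
$$\Big(\frac{\rho}{2R\sqrt K}\Big)^{d_i}\le(1-1/e)^n<e^{-n/3}\le(6\Lambda K^2)^{-d}.$$
But $2R\sqrt K/\rho=6\Lambda\sqrt K\,\nu_\ell/\nu\le6\Lambda K^2$, which is a contradiction. ∎

### A.2 Proof of Lemma 4.4

We use induction on the rank.

**Terminal case.** By assumption, there is $e$ with $\|e\|\le2\delta$ and $e+V(x)-4(x-\sigma)\in N_{\mathcal X}(x)$. Equivalently, $x=\Pi_{\mathcal X}(\sigma+(V(x)+e)/4)$. Projection is nonexpansive, so
$$\|\hat x-x\|\le(\delta/4+2\delta)/4=9\delta/16.$$
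Also $\widehat V-4(\hat x-\sigma)\in N_{\mathcal X}(\hat x)$. Therefore
$$\mathrm{res}_q(\hat x)\le\|\widehat V-V(\hat x)\|\le\delta/4+9\delta/16\le\delta.$$

**The calls to Solve.** Now let $q$ be nonterminal, and let $q'$ be a perturbation passed to Solve. Either all strengths of $q'$ equal $\bar\mu$, or they take the two values $\nu_\ell$ and $\bar\mu$. Hence $q'$ is admissible. No strength has decreased and at least one has risen to $\bar\mu$, so the rank is smaller.

By construction, $\|c_i^\ell-x_i\|\le R$ and $\|z_s-x_i\|\le2R$. Moreover $\sum_{\ell<k}\nu_\ell\le K\nu$ and $\lambda\le K\nu$. It follows that
$$\|q'(x)-q(x)\|\le K\nu(\sqrt N+2)R\le9NK\delta.$$
By (3),
$$\mathrm{res}_{q'}(x)\le11NK\delta\le2^{s_0}\gamma.$$
The induction hypothesis therefore applies successively to all $s_0$ calls made by Solve. Each has $\mathrm{res}_{q'}(x')\le2\delta'$ and $\delta'\ge\gamma$, and the output of Solve has $q'$-residual at most $\gamma$.

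Applying (4) to $q'$ and then to $q$,
$$p(q')\le\|q'(x)\|+11NK^2\delta\le p(q)+(2K+9NK+11NK^2)\delta\le p(q)+22NK^2\delta.$$
This proves all the claims about children.

**The located points.** Write $w^\ell=\pi^{q^\ell}$. We show by induction on $\ell<k$ that
$$\|c_i^\ell-w_i^\ell\|\le3\gamma/\nu_\ell\qquad(i\in S).\tag{5}$$

First note a consequence. If (5) holds at $\ell$, then (3) gives $\mathrm{res}_{q^{\ell+1}}(w^\ell)\le3\sqrt N\gamma$. By (2), $\|w^{\ell+1}-w^\ell\|\le3\sqrt N\gamma/\nu_{\ell+1}$. Summing a geometric series, if (5) holds at all indices below $\ell'$, then
$$\|w^{\ell'}-w^\ell\|\le3\sqrt N\gamma/\nu_\ell\qquad(\ell\le\ell').\tag{6}$$

Now assume (5) below $\ell$. By (2) and (6),
$$\|x-w^\ell\|\le2\delta/\nu+3\sqrt N\gamma/\nu\le R.$$
Fix $i$ and $s$, and let $y$ be the full profile returned by Solve, so that $y_i=y_s$. There is $a\in A(y)$ such that $a+q^\ell(y)$ is within distance $\gamma=\nu_\ell\rho$ of the vector with block $i$ equal to $\lambda g_s$ and all other blocks zero. By (2),
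$$\lambda\langle g_s,y_s-w_i^\ell\rangle\ge\nu_\ell\|y-w^\ell\|^2-\nu_\ell\rho\|y-w^\ell\|\ge\frac{\nu_\ell}2\big(\|y_s-w_i^\ell\|^2-\rho^2\big).$$
Thus $w_i^\ell\in\mathcal C$, and Lemma 4.3 gives (5) at $\ell$.

**The output.** We have $\mathrm{res}_{q^k}(\hat x)\le\gamma$, so $\|\hat x-w^k\|\le\gamma/\bar\mu$. Let the subscript $S$ denote restriction to the blocks in $S$. By (5) and (6), for each $\ell<k$,
$$\nu_\ell\|\hat x_S-c^\ell_S\|\le\gamma+3\sqrt N\gamma+3\sqrt N\gamma\le7\sqrt N\gamma.$$
Finally, (3) yields $\mathrm{res}_q(\hat x)\le\gamma+7h\sqrt N\gamma\le\Lambda\gamma=\delta$. ∎

### A.3 Proof of Lemma 4.5

**Size of the recursion.** The initial rank is $H=NJ$. Each call has at most $B=2hNns_0$ children. So there are at most $Z=hJB^H$ terminal calls, and each has $\delta\ge\varepsilon\Lambda^{-H}$.

**Accuracy of terminal calls.** Fix a terminal call and a player. Conditionally on the past, Chebyshev's inequality shows that a batch mean is farther than $b_0=\delta/(12\sqrt N)$ from $V_i(x)$ with probability at most $1/8$. At least half of the batches are this far with probability at most $2^M8^{-M/2}=2^{-M/2}$.

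Otherwise, more than half of the batch means are within $b_0$ of $V_i(x)$. The selected ball then has radius at most $2b_0$ and contains one of them. Hence $\|\widehat V_i-V_i(x)\|\le3b_0=\delta/(4\sqrt N)$.

Set $M=\lceil2\log_2(NZT^2)\rceil$. Then all terminal calls are accurate with probability at least $1-T^{-2}$. We work on this event.

**Residuals.** For the initial perturbation, $\mathrm{res}_q(\pi^0)\le1\le2^{hJ}\varepsilon$ and $p(q)\le\varepsilon$. Lemma 4.4 therefore applies to every call. The output satisfies
$$r(\hat\pi)\le\mathrm{res}_q(\hat\pi)+\|q(\hat\pi)\|\le2\varepsilon.$$

At the top level, $p(q)/\delta\le1$. For a child, Lemma 4.4 and $\Lambda\ge2$ give
$$\frac{p(q')}{\delta'}+44NK^2\le\Lambda\Big(\frac{p(q)}\delta+44NK^2\Big).$$
So every call has $p(q)\le45NK^2\Lambda^H\delta$. By (4), the profile played in a terminal call satisfies
$$r(x)\le2\delta+p(q)+2K\delta\le\Gamma\delta,\qquad\Gamma=49NK^2\Lambda^H.\tag{7}$$

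For the steps of that call, set $\beta_s=\min\{1,\Gamma\delta\}$. These numbers are deterministic, and
$$\sum_s\beta_s^2\le ZM(1152\,\Gamma^2+1),\qquad\text{duration}\le ZM(1152\,\Lambda^{2H}\varepsilon^{-2}+1).\tag{8}$$

**Choice of parameters.** Write $\omega=\omega(T)$ and $b=\ln(d\ln T)$. Both are at least $1$. Let $c_1\ge2$ be an absolute constant, fixed below.

If $\omega>(\ln T)/c_1$, Explore takes no steps and outputs $\pi^0$. The lemma then holds for $c_0\ge c_1$.

Otherwise, set $h=\lceil\omega\rceil\le\ln T$, and consider any integer $1\le J\le(\ln T)/\omega$. Then:

- $\Lambda,n,s_0,B\le e^{\mathcal O(b)}$;
- $H\le N(\ln T)/\omega=\omega/b$;
- $b\le Nb=\omega^2/\ln T\le\omega$.

Consequently $\Lambda^H$, $Z$, $K$, $\Gamma$ and $M$ are all at most $e^{\mathcal O(\omega)}$. By (8), there is an absolute constant $c_2$, independent of $c_1$, such that
$$\sum_s\beta_s^2\le e^{c_2\omega},\qquad\text{duration}\le e^{c_2\omega}K^{2J}.$$

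Take $c_1=c_2+3$, and let $J$ be the largest integer with $e^{c_2\omega}K^{2J}\le T$. Since $e^\omega\le K^2\le e^{3\omega}$, we have $1\le J\le(\ln T)/\omega$. Maximality of $J$ gives
$$(2\varepsilon)^2=64K^{-2J}\le64e^{(c_2+3)\omega}/T.$$
This proves the lemma. ∎

### A.4 Proof of Theorem 4.1

Rounds $t<64$ are covered by $r\le1$ after enlarging $c$. Let $t$ lie in epoch $k\ge6$. Write $\beta_{k,s}$ for the numbers of Lemma 4.5 with $T=T_k$, extended by zero outside their range. Round $t$ is either step $s=t-2^k-o_k+1$ of Explore or a play of $\hat\pi^{k-1}$. Since $r\le1$ and $T_{k-1}>t/8$,
$$\mathbb E\big[r(\pi^t)^2\mid\text{offsets}\big]\le\beta_{k,s}^2+\frac{e^{c_0\omega(T_{k-1})}}{T_{k-1}}+\frac2{T_{k-1}^2}\le\beta_{k,s}^2+\frac{24e^{c_0\omega(t)}}t.\tag{9}$$

For (a), each value of $s$ has probability at most $1/T_k\le4/t$. So the mean of $\beta_{k,s}^2$ is at most $4e^{c_0\omega(t)}/t$.

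For (b), summing (9) over $t\le T$ gives $\mathcal O(\ln T)\,e^{c_0\omega(T)}$, and $\ln T\le e^{\omega(T)}$. Moreover, at most $T_ke^{-\omega(T_k)}$ steps in epoch $k$ have $\beta_{k,s}^2>e^{(c_0+1)\omega(T_k)}/T_k$. These rounds form a deterministic set of density zero. At all other rounds, (9) gives the bound in (a).

Undoing the normalization multiplies $r$ by $U$ and the gap by $DU$. ∎

## Appendix B: Proof of Theorem 5.1

Notation in this appendix is independent of Section 3. Put
$$P=m^{d-1},\qquad W=P^3,\qquad\lambda=W^m,\qquad R=\frac P{50\cdot2^d}=\frac1{100}\Big(\frac m2\Big)^{d-1}\ge1.$$
We have $P\ge200$ and $P\ge3d^22^d$. It suffices to consider the first $T_0=2\lambda^{12d}\le m^{36md^2}$ rounds. Suppose, for a contradiction, that an algorithm has expected cumulative squared gap at most $R$ over these rounds in every game of $\mathcal G_d$.

### B.1 The random game

Define
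$$\epsilon_j=\lambda^{-6(d-j)},\quad a_j=\lambda^{-5j},\quad s_j=\epsilon_ja_j,\quad h_j=s_j^{-2}=\lambda^{12d-2j},\quad\rho_j=W\sqrt{\epsilon_j}\,a_j.$$
Then $h_{j-1}=\lambda^2h_j$, $\rho_j=\lambda^2\rho_{j+1}$ and $T_0=2h_0$. Write $|x|_j=\max_{l<j}\sqrt{\epsilon_l}\,|x_l|$, with $|x|_1=0$.

Fix a $C^1$ function $\phi:\mathbb R\to[0,1]$ with $|\phi'|\le3$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. A *level-$j$ cell* is a point $c\in\mathbb Z^{j-1}$ with $\|c\|_\infty\le\lambda^{5d}$. Level $1$ has a single cell, and there are at most $\lambda^{6d^2}$ cells in all. Set
$$\psi_{j,c}(x)=\prod_{l<j}\phi\Big(\frac{\sqrt{\epsilon_l}\,x_l}{\rho_j}-c_l\Big),\qquad g_j(x)=a_j\sum_c\theta_{j,c}\psi_{j,c}(x),\qquad v_j(x)=-\frac{\epsilon_j}2\big(x_j-g_j(x)\big)^2,$$
where the $\theta_{j,c}$ are independent standard Gaussians. Since $g_j$ depends only on $x_1,\dots,x_{j-1}$, we have $V_j=\epsilon_j(g_j-x_j)$.

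The *level-$j$ home* of $x$ is the cell nearest to $(\sqrt{\epsilon_l}x_l/\rho_j)_{l<j}$, with ties broken by a fixed rule. If $c$ is the home of $x$, then $\psi_{j,c}(x)=1$. If $\psi_{j,c}(x)\ne0$, then the home of $x$ is within $\ell^\infty$-distance $1$ of $c$. At most $2^{j-1}$ of the functions $\psi_{j,c}$ are nonzero at any point.

Let $\Omega$ be the event $\max|\theta_{j,c}|\le P^2$. On $\Omega$ we have $|g_j|\le1/2$ and
$$\sqrt{\epsilon_j}\,|g_j(x)-g_j(x')|\le\frac{3d2^dP^2}W|x-x'|_j\le\frac1d|x-x'|_j.$$
Writing $y_j=\sqrt{\epsilon_j}(x_j-x_j')$, we obtain
$$\langle V(x)-V(x'),x-x'\rangle\le-\|y\|^2+\tfrac1d\|y\|_\infty\|y\|_1\le0,$$
and also
$$|V_j(x)-V_j(x')|\le\sqrt{\epsilon_j}\Big(|y_j|+\tfrac1d|x-x'|_j\Big)\le2\sqrt{\epsilon_j}\,|x-x'|_{j+1}.\tag{10}$$
The first inequality in (10) shows that $V$ is $2$-Lipschitz. Also $|V_j|\le3/2$. Hence the game belongs to $\mathcal G_d$ on $\Omega$.

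Because $|g_j|\le1/2$, player $j$ can always move a distance $1/2$ in the direction of $V_j$. Thus $\mathrm{GAP}\ge\frac12\|V\|$ on $\Omega$.

Off $\Omega$, we have $|V_j|\le2\max|\theta|$. A standard Gaussian satisfies $\mathbb E[\theta^2;|\theta|>P^2]\le3e^{-P^4/4}$. So the contribution of $\Omega^c$ to $\mathbb E\sum_t\|V(\pi^t)\|^2$ is at most
$$12\,dT_0\lambda^{6d^2}e^{-P^4/4}\le\lambda^{14d^2}e^{-P^4/4}\le e^{-P^4/8}.$$
Here we used $\ln\lambda^{14d^2}=42md^2\ln P\le P^4/8$. The same union bound gives $\Pr(\Omega^c)\le1/10$. Under the full Gaussian prior, therefore,
$$\mathbb E\sum_{t\le T_0}\|V(\pi^t)\|^2\le4R+1\le5R.\tag{11}$$

### B.2 Posterior variances

Let $\psi_j^t=(\psi_{j,c}(\pi^t))_c$. The feedback is linear in $\theta$ with Gaussian noise. Given the algorithm's randomness and the feedback before round $t$, the vector $\theta_j$ is therefore Gaussian with precision matrix
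$$G_j^t=I+s_j^2\sum_{\tau<t}\psi_j^\tau(\psi_j^\tau)^\top.$$
So $V_j(\pi^t)$ is conditionally Gaussian, with variance $w_{t,j}=s_j^2(\psi_j^t)^\top(G_j^t)^{-1}\psi_j^t$. If $c$ is the level-$j$ home of $\pi^t$, Cauchy–Schwarz gives
$$w_{t,j}\ge\frac{s_j^2}{(G_j^t)_{cc}}\ge\frac1{h_j+\#\{\tau<t:\psi_{j,c}(\pi^\tau)\ne0\}}.\tag{12}$$

Call a pair $(t,j)$ *lucky* if $|V_j(\pi^t)|\le\sqrt{w_{t,j}}/(2P)$. By the bound on a Gaussian density, this has conditional probability at most $1/(2P)$. Also $\mathbb E\sum_{t,j}w_{t,j}\le5R$ by (11).

Apply Markov's inequality three times, each with failure probability at most $1/5$, and note that $25R\le P/8$. With positive probability, $\Omega$ holds together with
$$\sum_{t,j}V_j(\pi^t)^2\le\frac P8,\qquad\sum_{t,j}w_{t,j}\le25R,\qquad\sum_{(t,j)\text{ lucky}}w_{t,j}\le\frac1{16}.\tag{13}$$
Fix such an outcome. The rest of the proof is deterministic.

Let $n_{j,c}$ be the number of *visits* to $c$, that is, of rounds whose level-$j$ home is $c$. The matrix determinant lemma gives
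$$\ln\det G_j^{T_0+1}=\sum_t\ln(1+w_{t,j})\le25R.$$
Partition the level-$j$ cells into $2^{j-1}$ classes according to $c\bmod2$. Within a class, no two functions $\psi_{j,c}$ are nonzero at the same point. The corresponding principal submatrix of $G_j^{T_0+1}$ is thus diagonal, with entries at least $1+n_{j,c}/h_j$. Since $G_j^{T_0+1}\succeq I$, eigenvalue interlacing shows that each principal minor is at most the full determinant.

Summing over the classes and using $\ln(1+u)\ge\frac12\min\{u,1\}$, we get
$$\sum_c\min\{n_{j,c}/h_j,1\}\le2^d\cdot25R=P/2.$$
Call a level-$j$ cell *heavy* if $n_{j,c}\ge h_j$, and *light* otherwise. We have shown:

**(★)** At each level $j$ there are at most $P/2$ heavy cells, and the light cells receive at most $Ph_j/2$ visits in total.

### B.3 Branching

**Claim.** For each $j\le d$ there is a set $\mathcal P_j$ of $m^{j-1}$ played profiles, at pairwise $|\cdot|_j$-distance at least $3P\rho_j$, whose level-$j$ homes each receive at least $2h_{j-1}$ visits.

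For $j=d$, the claim gives $P$ distinct heavy cells. This contradicts (★) and proves the theorem.

For $j=1$, take any played profile, since the single cell receives $T_0=2h_0$ visits. Assume the claim for some $j<d$, and fix $x\in\mathcal P_j$ with home $c$.

*An isolated box.* By (★), there is $r\in\{0,\dots,P-1\}$ such that the layer $\{c':\|c'-c\|_\infty=r+1\}$ contains no heavy cell. This layer receives at most $Ph_j/2$ visits. Let $\mathcal B=\{c':\|c'-c\|_\infty\le r\}$. Every profile whose home is in $\mathcal B$ lies within $|\cdot|_j$-distance $P\rho_j$ of $x$.

*Stages.* For $b=1,\dots,m$, put $\tau_b=h_jW^{2b}$, so that $\tau_m=h_{j-1}$. The box $\mathcal B$ receives at least $2\tau_m$ visits. Let *stage $b$* consist of its visits numbered $\tau_b+1,\dots,2\tau_b$ in order of time.

For a round $t$ in stage $b$, every round counted in (12) visited $\mathcal B$ or the layer. Hence
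$$w_{t,j}\ge\frac1{h_j+2\tau_b+Ph_j/2}\ge\frac1{4\tau_b}.$$
By (13) and (★), among the $\tau_b$ rounds of the stage:

- at most $\tau_b/8$ have $V_j(\pi^t)^2>P/\tau_b$;
- at most $\tau_b/4$ have $(t,j)$ lucky;
- at most $Ph_{j+1}/2\le\tau_b/4$ have a light home at level $j+1$.

At least $\tau_b/4$ rounds remain, and their level-$(j+1)$ homes are among at most $P$ heavy cells. So one of these rounds plays a profile $x^b$ whose level-$(j+1)$ home receives at least $\tau_b/(4P)\ge2h_j$ visits. This profile satisfies
$$\frac1{4P\sqrt{\tau_b}}\le|V_j(x^b)|\le\sqrt{\frac P{\tau_b}}.$$

*Separation.* For $b<b'$ we have $\sqrt{\tau_{b'}}\ge W\sqrt{\tau_b}$. Therefore
$$|V_j(x^b)|-|V_j(x^{b'})|\ge\frac1{\sqrt{\tau_b}}\Big(\frac1{4P}-\frac{\sqrt P}W\Big)\ge\frac1{8P\sqrt{\tau_m}}=\frac{s_j}{8P\lambda}.$$
By (10) and $s_j/\sqrt{\epsilon_j}=\rho_j/W$,
$$|x^b-x^{b'}|_{j+1}\ge\frac{\rho_j}{16PW\lambda}=\frac\lambda{16PW}\,\rho_{j+1}\ge3P\rho_{j+1}.$$
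Profiles obtained from different members of $\mathcal P_j$ are at $|\cdot|_j$-distance at least $3P\rho_j-2P\rho_j\ge3P\rho_{j+1}$, and $|\cdot|_{j+1}\ge|\cdot|_j$.

Collecting the $m$ profiles $x^b$ for every $x\in\mathcal P_j$ gives $\mathcal P_{j+1}$. This proves the claim. ∎

## Appendix C: Proofs for Section 5.2

### C.1 Proof of Theorem 5.2

Choose orthonormal coordinates on the affine hull of each strategy space. This preserves the gap, monotonicity and the bounds on $V$. Normalize so that $D=1$ and $L,\zeta\le1$. Let $o=(o_i)_i$ be the profile of centers of the known balls, and keep the name $\varrho\le1$ for their normalized radius. Implied constants may depend on the fixed parameters.

We change only the way a terminal call forms $\widehat V$. Put
$$\vartheta=\min\{1,\delta/(16\sqrt d)\},\qquad\bar x=(1-\vartheta)x+\vartheta o.$$
The players play, in turn, the profiles $\bar x$ and $\bar x+\vartheta\varrho e_l$ for $l=1,\dots,d$, where $e_l$ is a coordinate vector. These profiles are feasible by convexity, and they lie within distance $\vartheta$ of $x$.

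At each of them, every player estimates her payoff to accuracy $\vartheta\varrho\delta/(16\sqrt d)$, using the robust mean with $M$ batches. As in Appendix A.3, the whole call takes $\mathcal O(M(1+\delta^{-4}))$ rounds and fails with probability at most $N(d+1)2^{-M/2}$. We increase $M$ by $\lceil2\log_2(d+1)\rceil$ to compensate.

The owner of coordinate $l$ estimates it by the forward difference of her payoffs. The bias of the resulting vector, as an estimate of $V(x)$, is at most $\vartheta+\sqrt d\,\vartheta\varrho/2\le\delta/8$. The estimation errors add at most $\delta/8$. So the call is accurate, and Lemma 4.4 and (7) hold unchanged.

The normalized gap is $2$-Lipschitz and at most $1$. Each profile played in the call therefore has gap at most $\beta_s=\min\{1,(\Gamma+1)\delta\}$. The call contributes $\mathcal O(M(1+\Gamma^2\delta^{-2}))$ to $\sum_s\beta_s^2$.

With $h=\lceil\omega\rceil$ as before and $\delta\ge\varepsilon\Lambda^{-H}$, there is a constant $c_3$ such that
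$$\text{duration}\le e^{c_3\omega}K^{4J},\qquad\sum_s\beta_s^2\le e^{c_3\omega}K^{2J}.$$
Choose the largest $J$ with $e^{c_3\omega}K^{4J}\le T$. This is positive for all large $T$, and for the remaining $T$ we output $\pi^0$. Then
$$\sum_s\beta_s^2\le e^{\mathcal O(\omega)}\sqrt T,\qquad\mathrm{GAP}(\hat\pi)^2\le4\varepsilon^2\le e^{\mathcal O(\omega)}/\sqrt T.$$
The argument of Appendix A.4, applied to the gap, proves both statements. ∎

### C.2 Proof of Proposition 5.3

For gradient feedback, take $v(x)=\pm\Delta x$ with $\Delta=1/(2\sqrt t)$. The two laws of the history have KL divergence at most $2t\Delta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So in one of the two games, $\pi^t$ has the wrong sign or is zero with probability at least $1/4$. Its gap is then at least $\Delta$, which gives the first claim.

For payoff feedback, take $v(x)=-x^2/2\pm\Delta x$ with $\Delta=T^{-1/4}/4$. Let $S_\pm=\sum_{t\le T}\mathbb E_\pm(\pi^t\mp\Delta)^2$. If $S_+\le T\Delta^2$, the KL divergence between the two laws is
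$$2\Delta^2\sum_t\mathbb E_+(\pi^t)^2\le8T\Delta^4=1/32.$$
The total variation distance is then at most $1/8$, so $\Pr_+(\pi^t\le0)+\Pr_-(\pi^t>0)\ge7/8$ for every $t$. This gives $S_++S_-\ge\frac78T\Delta^2$.

In either case, $\max S_\pm\ge\frac7{16}T\Delta^2$. Since $\mathrm{GAP}(x)\ge|x\mp\Delta|/2$, one of the games has expected cumulative squared gap at least $7\sqrt T/1024\ge\sqrt T/200$. ∎
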